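# Approximate Null-Controllability of Piecewise Linear Markov Switch Systems with Partially Observed Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate null-controllability in $L^p$, $1<p<\infty$, for linear systems with multiplicative jumps driven by a finite Markov chain. The controller sees only signals attached to some of the transitions. We give a criterion consisting of a finite iteration on linear subspaces. It is necessary and sufficient when the number of signals is bounded. It remains so without this bound when the observation is balanced, for instance when every jump is detected or every signal reveals the new mode. The theorem of Goreac, Grosu and Rotenstein is the case of full observation, $p=2$ and boundedly many jumps. Under either of our assumptions there is a critical moment, which is algebraic when finite and can be irrational. When both are dropped, the problem is undecidable, already for $p=2$. The results are illustrated on a bacterial operon model.

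## 1 Introduction

This paper addresses approximate null-controllability for a switch system whose mode is partly hidden. The system is a pair $(\Gamma,X)$. The mode $\Gamma$ is an uncontrolled Markov chain, and $X$ solves a controlled linear equation whose coefficients and jumps are dictated by $\Gamma$. Some jumps may go unnoticed, and different jumps may produce the same signal.

Controllability criteria are available for Brownian systems (approximate controllability in [4], a classification of the approximate and exact notions for constant coefficients in [12]) and for switch systems ([9], [8]). For the latter, exact null-controllability is studied through Riccati equations in [6], and approximately reachable targets in [7]. In all these papers the control is adapted to the whole noise. Hidden modes have been considered in feedback design (e.g. [14], in discrete time), but we know of no earlier criterion for the problem treated here.

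The closest result is due to Goreac, Grosu and Rotenstein [8, Theorem 6]. It characterizes mean-square approximate null-controllability by an iteration of invariant subspaces. It assumes that the mode is observed, that the chain stops after $M$ jumps and that the control matrix is constant. We extend it to every observation of the transitions through a finite set of signals, to every $p\in(1,\infty)$ and to mode-dependent control matrices (Theorem 4). Only the number of *signals* has to be bounded, and for balanced observations no bound is needed. Some restriction is unavoidable, since the general problem is undecidable (Theorem 8).

The new difficulty is that, after signals received in quick succession, the possible modes have probabilities of different orders of magnitude. An unlikely mode may then be partly ignored by the controller. Our subspaces are therefore indexed by these orders of magnitude. Unlike in the fully observed case, the answer depends on $p$ (Corollary 5 and Example 7).

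The reduction to ordinary differential equations indexed by histories follows an idea of [5], used for controllability in [8]. We also use controlled invariant subspaces [16] and impulsive solutions in the spirit of [15] and [10]. The main new step is a two-sided estimate which is uniform in the probabilities of the modes (Proposition 11). The undecidability proof borrows from the theory of min-plus automata ([11], and especially [1]) the idea of letting each run of an automaton check one constraint of a counter machine.

Section 2 presents the model and the results, Section 3 treats the operon model, and Section 4 gathers the proofs.

## 2 The Partially Observed System and Main Results

Let $E$ be a finite set of modes and $\mathcal E$ a finite set of edges $e:e^-\to e^+$ with rates $\lambda_e>0$. Loops and parallel edges are allowed. The chain $\Gamma$ has initial law $\pi_{\rm in}$, with support $I_0$. The process $\mathsf N^e$ counts the passages through $e$ and has intensity $\lambda_e1_{\Gamma_{t-}=e^-}$. The filtration $(\mathcal F_t)$ is generated by $\Gamma_0$ and all the $\mathsf N^e$.

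The edges are partitioned into a set $\mathcal E_0$ of *silent* edges and sets $\mathcal E_a$, where $a$ runs over a finite set $\mathcal A$ of *signals*. The controller observes only the processes $\sum_{e\in\mathcal E_a}\mathsf N^e$, $a\in\mathcal A$. This covers missed jumps, false alarms and misidentified modes.

Fix $T>0$ and $1<p<\infty$, and let $q=p/(p-1)$. A control $u$ is admissible if it is predictable for the observed filtration and $\mathbb E\int_0^T|u_t|^pdt<\infty$. The state $X_t\in\mathbb R^N$ solves
$$dX_t=(A_{\Gamma_t}X_t+B_{\Gamma_t}u_t)\,dt+\sum_{e}(J_e-\mathrm{Id})X_{t-}\,d\mathsf N^e_t,\qquad X_0=x_{\Gamma_0}.\tag{1}$$
The real matrices $A_\gamma,B_\gamma,J_e$ are arbitrary. Put $\mathcal Y=(\mathbb R^N)^E$ and $\mathcal Z=(\mathbb R^N)^{\mathcal E}$. For $I\subset E$, let $\mathcal Y_I$ consist of the elements of $\mathcal Y$ vanishing outside $I$.

**Definition 1.** A datum $x\in\mathcal Y_{I_0}$ is *approximately null-controllable* (in $L^p$, in time $T$) if $\inf_u\mathbb E|X_T|^p=0$, the infimum being taken over admissible controls. The system is approximately null-controllable if every such datum is.

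### 2.1 A Dual Characterization by Flows

Define $F:\mathcal Y\to\mathcal Y$, the map $H$ on $\mathcal Y$, and $G,\Sigma_a:\mathcal Z\to\mathcal Y$ (for $a\in\mathcal A\cup\{0\}$) by
$$(Fy)_\gamma=-A_\gamma^*y_\gamma,\qquad Hy=\sum_\gamma B_\gamma^*y_\gamma,$$
$$(\Sigma_az)_\gamma=\sum_{e\in\mathcal E_a,\ e^+=\gamma}z_e,\qquad (Gz)_\gamma=(\Sigma_0z)_\gamma-\sum_{e^-=\gamma}J_e^*z_e .$$

A *history* is a finite sequence $\omega=((t_1,a_1),\dots,(t_l,a_l))$ of waiting times and signals. We write $|\omega|=\sum t_i$, and $\omega\oplus(t,a)$ for concatenation. The measure $d\omega$ is Lebesgue measure in the times and counting measure in the signals. The empty history has mass one.

Let $\Lambda_a(\beta,\gamma)$ be the total rate of the edges of $\mathcal E_a$ from $\beta$ to $\gamma$, and let $L=\Lambda_0-\operatorname{diag}\big(\sum_{e^-=\gamma}\lambda_e\big)$. For a row vector $\pi\in\mathbb R_+^E$, set
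$$\pi^\emptyset(t)=\pi e^{tL},\qquad \pi^{\omega\oplus(t,a)}(s)=\pi^\omega(t)\Lambda_ae^{sL}.$$

A *flow* from $v\in\mathcal Y$ is a Borel family $(y^\omega(t),z^\omega(t))\in\mathcal Y\times\mathcal Z$, defined on $\Delta_T=\{(\omega,t):t\ge0,\ |\omega|+t<T\}$, with the following properties. For almost every $\omega$, $z^\omega$ is integrable and $(y^\omega,z^\omega)$ solves
$$\dot y=Fy+Gz,\qquad Hy=0.\tag{2}$$
Moreover,
$$y^\emptyset(0)=v,\qquad y^{\omega\oplus(t,a)}(0)=\Sigma_az^\omega(t)\quad\text{a.e.}\tag{3}$$
The *cost* of the flow for the weight $\pi$ is
$$\int_{\Delta_T}\sum_e|z_e^\omega(t)|^q\,\pi^\omega_{e^-}(t)^{1-q}\,dt\,d\omega .\tag{4}$$
Here $|z|^q0^{1-q}$ means $0$ if $z=0$ and $\infty$ otherwise.

**Proposition 2.** A datum $x\in\mathcal Y_{I_0}$ is approximately null-controllable if and only if it is orthogonal to every $v\in\mathcal Y_{I_0}$ from which there is a flow of finite cost for $\pi_{\rm in}$.

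### 2.2 Main Result: An Iteration Indexed by Orders of Magnitude

Let $D=\dim\mathcal Y$ and $K=D(\dim\mathcal Z+1)$. Given subspaces $Z_k\subset\mathcal Z$, $|k|\le K$, let $\mathcal U[(Z_k)_k]$ be the space of those $v\in\mathcal Y$ for which the finite linear system
$$y_{k+1}=Fy_k+Gz_k+1_{k=0}\,v\qquad(|k|\le K)\tag{5}$$
has a solution with $y_{-K},\dots,y_{K+1}\in\ker H$ and $z_k\in Z_k$.

An *order* is a vector $\nu\in(\mathbb R\cup\{\infty\})^E$. It stands for the weight $2^{-\nu}$. We use the conventions $\min\emptyset=\infty$ and $0\cdot\infty=\infty$ for orders and distances. The order $\nu_I$ equals $0$ on $I$ and $\infty$ elsewhere. Let $d(\beta,\gamma)$ be the least number of edges in a silent path from $\beta$ to $\gamma$, with $d(\gamma,\gamma)=0$. For $w\ge0$, $k\in\mathbb Z$ and $a\in\mathcal A$, set
$$\nu^w_\gamma=\min_\beta\big(\nu_\beta+w\,d(\beta,\gamma)\big),\qquad \mu_k(\nu,w)=\nu^w+w(1-pk),\qquad (a\nu)_\gamma=\min_{e\in\mathcal E_a,\ e^+=\gamma}\nu_{e^-}.$$
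Starting from $V^0(\nu)=\mathcal Y$, define for $n\ge1$
$$\begin{aligned}
Z^n(\nu)&=\{z:\ z_e=0\text{ whenever }\nu_{e^-}\ge0,\ \ \Sigma_az\in V^{n-1}(a\nu)\text{ for all }a\in\mathcal A\},\\
U^n(\nu,w)&=\mathcal U\big[\big(Z^n(\mu_k(\nu,w))\big)_k\big],\\
V^n(\nu)&=\bigcap_{0\le w\le1}U^n((1-w)\nu,w).
\end{aligned}\tag{6}$$
Informally, $2^{-w}$ is a time scale and $z_k$ is the coefficient of $t^{k-1}/(k-1)!$, or of an impulse if $k\le0$. Only finitely many subspaces occur at each step (Lemma 9). Finally, put
$$W^0_I=\mathcal Y_I,\qquad W^n_I=\mathcal Y_I\cap U^n(\nu_I,1).$$

Let $d_I(\gamma)=\min_{\beta\in I}d(\beta,\gamma)$, and let $Ia$ be the set where the order $a\,d_I$ is finite. Thus $Ia$ is the set of possible modes just after the next signal, if this signal is $a$. Let $\mathcal I$ be the smallest family of sets containing $I_0$ and stable under the maps $I\mapsto Ia$.

**Definition 3.** The observation is *balanced* if $a\,d_I$ is constant on $Ia$ for all $I\in\mathcal I$ and $a\in\mathcal A$.

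This holds if no edge is silent, if all edges are silent, or if each signal determines the new mode.

**Theorem 4.** Let $1<p<\infty$ and $T>0$. Assume one of the following.

**(a)** Every path starting in $I_0$ contains at most $M$ signalled edges, counted with multiplicity. In this case set $n=M+1$.

**(b)** The observation is balanced. In this case set $n=D\,2^{|E|}$.

Then $x\in\mathcal Y_{I_0}$ is approximately null-controllable if and only if $x\perp W^n_{I_0}$. In particular, the system (1) is approximately null-controllable if and only if $W^n_{I_0}=\{0\}$.

Without (a) or (b), the condition $x\perp W^n_{I_0}$ for some $n\ge1$ is still sufficient.

**Corollary 5.** Assume (a) or (b).

1. For given matrices in (1), approximate null-controllability does not depend on $T$ or on the values of the positive rates. It depends on $\pi_{\rm in}$ only through $I_0$.
2. It is decidable when the matrices and $p$ are rational.
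3. There is $p_*\in[1,\infty]$, algebraic if finite, such that for $1<p<\infty$ the system is approximately null-controllable in $L^p$ exactly when $p\le p_*$.

### 2.3 Balanced Observations and Comparison With [8]

For balanced observations the orders can be eliminated.

**Criterion 6.** Assume that the observation is balanced, and let $I\in\mathcal I$ and $n\ge1$. Then $W_I^n$ is the set of values $y(0)\in\mathcal Y_I$ of the smooth solutions of (2) on $\mathbb R_+$ such that, for all $a\in\mathcal A$ and $e\in\mathcal E$,
$$\Sigma_az(t)\in W^{n-1}_{Ia}\ \text{ for all }t,\qquad z_e(t)=O\big(t^{\lfloor(d_I(e^-)+1)/p\rfloor}\big)\ \text{ as }t\to0 .\tag{7}$$
When $d_I(e^-)=\infty$, the second condition means $z_e\equiv0$.

If no edge is silent, the second condition only says that $z_e=0$ for $e^-\notin I$, so $p$ plays no role. Suppose moreover that each edge has its own signal and that $I_0$ is a singleton. Then $W^n_{\{\gamma\}}$ is the largest subspace $W\subset\ker B_\gamma^*$ such that
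$$A_\gamma^*W\subset W+\sum_{e^-=\gamma}J_e^*\,W^{n-1}_{\{e^+\}}.\tag{8}$$

To obtain the system of [8], take the modes $(\gamma,j)$, where $j\le M$ counts the jumps. In the notation of that paper, set $J=\mathrm{Id}+C(\gamma,\theta)$, $A_{(\gamma,M)}=0$, and
$$A_{(\gamma,j)}=A(\gamma)-\lambda(\gamma)\sum_\theta Q(\gamma,\theta)C(\gamma,\theta)\qquad(j<M).$$
The operator $\mathcal A^*(\gamma)$ of [8] differs from $A^*_{(\gamma,j)}$ by a multiple of the identity, which does not affect (8). Hence, for positive intensities, $W^{M+1-j}_{\{(\gamma,j)\}}$ is the space $V^{M,j}_\gamma$ of [8], and Theorem 4(a) with $p=2$ gives [8, Theorem 6].

### 2.4 The Critical Moment and the Limits of Finite Criteria

**Example 7.** Let $E=\{0,\dots,5\}$, $\Gamma_0=0$, $N=3$ and $B=\mathbf e_3$, with all rates equal to one. Let $A_\gamma x=(x_2,x_3,0)$ for $\gamma\le4$, and $A_5=0$. The edges are as follows.

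| edges | signal | $J_ex$ |
|---|---|---|
| $0\to1,\ 2\to3$ | silent | $x$ |
| $0\to2,\ 1\to4$ | $a$ | $x_2\mathbf e_1$ |
| $3\to5$ | $b$ | $x_2\mathbf e_1$ |
| $4\to5$ | $b'$ | $x_3\mathbf e_1$ |

Under full observation, (8) gives $\operatorname{span}(\mathbf e_1,\mathbf e_2)$ in modes 5 and 4, $\operatorname{span}(\mathbf e_1)$ in modes 3 and 1, and $\{0\}$ in modes 2 and 0. So $p_*=\infty$ in that case. With the signals above,
$$p_*=\frac{\sqrt{13}-1}{2}.$$

We check this directly. It suffices to consider $p<2$. After $b$ or $b'$ the best control is zero. If $a$ occurs at time $t$, the remaining cost, including the likelihood of this event, is comparable to $|X_2(t-)|^p$ times
$$\rho(t,f)=|(f,f',f'')(T-t)|^p+\int_0^{T-t}\big(s|f'(s)|^p+t|f''(s)|^p\big)ds ,$$
where the controller chooses $f$ with $(f,f',f'')(0)=(1,0,0)$.

Let $h=t^{1/(1+p)}$ and $\alpha=(2-p)/(1+p)$. For small $t$, a cut-off function at scale $h$ gives $\rho\le Ct^\alpha$. Conversely, splitting $\int|f'|$ at $h$ and using Hölder's inequality gives
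$$1\le C\Big(|f(T-t)|^p+h^{2p-1}\!\int|f''|^p+h^{p-2}\!\int s|f'|^p\Big)\le Ct^{-\alpha}\rho(t,f).$$

If $\alpha<p-1$, then along the trajectory without signals $|\int_0^T X_2|^p\le C\int_0^T t^\alpha|X_2|^p$. So $\mathbf e_1$ is not approximately null-controllable.

If $\alpha\ge p-1$, then $t^{-\alpha/(p-1)}$ is not integrable at $0$. Hence there are $\phi\in C_c^\infty(0,T)$, supported near $0$, with $\int\phi=1$ and $\int t^\alpha|\phi|^p$ arbitrarily small. First bring $(X_2,X_3)$ to zero in a very short time, keeping $X_2$ bounded and using no control after a signal received during this phase. Then cancel $X_1$ by taking $X_2$ proportional to $\phi$. The total cost is arbitrarily small.

Finally, $\alpha\ge p-1$ is equivalent to $p^2+p-3\le0$.

The next result shows that no algorithmic criterion covers all systems.

**Theorem 8.** Without (a) and (b), approximate null-controllability is undecidable. This holds already for $p=2$, $T=1$, a known initial mode, unit rates, integer matrices, and $A$ and $B$ independent of the mode.

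## 3 An Application to the Operon Model

We take the operon model of [8, Section 3], with mode-independent speeds $k_8,k_9,k_{11}>0$ and no bound on the number of jumps. The edges are $1\to2$, $2\to1$, $2\to3$ and $3\to1$, and $\Gamma_0=1$. The last edge has rate $\lambda$ and carries a burst. With $C_0=\mathbf e_2\mathbf e_1^*$, the coefficients are
$$A_1=A_2=A=\begin{pmatrix}-k_8&0&0\\k_8&-k_9&0\\0&k_9&-k_{11}\end{pmatrix},\quad A_3=A-\lambda C_0,\quad J_{31}=\mathrm{Id}+C_0,\quad B=\mathbf e_1 .$$
The other $J_e$ equal $\mathrm{Id}$. Under full observation, (8) gives $p_*=\infty$, by the computation made in [8]. For the next two observations we apply Criterion 6, with $d_{\{1\}}=(0,1,2)$. The constraint $Hy=0$ reads $\bar y:=y_1+y_2+y_3=(0,\beta,\zeta)$.

**No observation: $p_*=3/2$.** Summing (2) over the modes gives
$$k_8\beta=\langle\lambda y_3-z_{31},\mathbf e_2\rangle,\qquad\dot\beta=k_9(\beta-\zeta),\qquad\dot\zeta=k_{11}\zeta .$$
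If $p\le3/2$, then $z_{31}=O(t^2)$ and $z_{23}=O(t)$, so $y_3=O(t^2)$. Thus $\beta=O(t^2)$ and $y(0)=0$.

If $p>3/2$, solve the last two equations with $(\beta,\zeta)(0)=(0,1)$. The inputs $z_{31}=-k_8\beta\mathbf e_2$, $z_{23}=J_{31}^*z_{31}$ and $z_{12}=z_{21}=0$ satisfy (7) and give a solution with $y_1(0)=\mathbf e_3$.

**Only the bursts are observed: $p_*=2$.** Now
$$\dot{\bar y}=-A^*\bar y+\lambda C_0^*y_3-J_{31}^*z_{31},\qquad z_{31}(t)\in W^{n-1}_{\{1\}}.$$
If $p\le2$, then $z_{23},z_{31}=O(t)$ and $y_3=O(t^2)$. The first row gives $\beta(0)=0$, so $W^1_{\{1\}}\subset\operatorname{span}(\mathbf e_3)$. At the next step it gives $\beta=O(t^2)$, and the second row yields $W^2_{\{1\}}=\{0\}$.

If $p>2$, keep the previous $(\beta,\zeta)$ and take $y_3=k_8\beta\mathbf e_2/\lambda$ and $z_{23}=\dot y_3+A_3^*y_3$, all other inputs being zero. This shows that $\mathbf e_3\in W^n_{\{1\}}$ for all $n$.

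Thus deterministic controls do not suffice in mean square, whereas detecting the bursts does.

## 4 Proofs

### 4.1 Algebraic Preliminaries

**Lemma 9.**

1. For $r>0$, $Z^n(r\nu)=Z^n(\nu)$, $U^n(r\nu,rw)=U^n(\nu,w)$ and $V^n(r\nu)=V^n(\nu)$. These spaces are nonincreasing in $\nu$ and in $n$. Moreover,
$$V^n(\nu)=U^n(0\cdot\nu,1)\cap\bigcap_{w\ge0}U^n(\nu,w).\tag{9}$$
2. For fixed $n$, they take finitely many values as $(p,\nu,w)$ varies. Once the infinite entries of $\nu$ are fixed, their level sets are semialgebraic over $\mathbb Q$.
3. A sufficiently small change of $p$, $w$ and the finite entries of $\nu$ can only enlarge them.
4. $V^n(\nu_I-c)=U^n(\nu_I,1)$ for $c>0$ and $n\ge1$.

**Proof.** We prove 1–3 by induction on $n$. Assertion 1 follows from the homogeneity and monotonicity of $\mu_k$ and of $\nu\mapsto a\nu$, and from the monotonicity of $\mathcal U$.

A value of $Z^n$ is determined by a set of edges and finitely many values of $V^{n-1}$. A value of $U^n$ is determined by $2K+1$ values of $Z^n$, and a value of $V^n$ by a set of values of $U^n$. This gives finite lists of possible values. Which value occurs is expressed by polynomial inequalities with integer coefficients and by quantifiers over $w$. The Tarski–Seidenberg theorem (effective quantifier elimination over the reals, see [2]) gives 2.

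Assertion 3 passes from $V^{n-1}$ to $Z^n$ because $\nu_{e^-}<0$ is an open condition. It passes to $U^n$ by continuity of $\mu_k$, and to $V^n$ by compactness of $[0,1]$.

For 4, the inclusion $\subset$ is part of (9). Conversely, $\mu_k(\nu_I-c,w)\le\mu_k(\nu_I,w)$ for $w>0$. Also $\mu_k(\nu_I-c,0)\le\mu_k(\nu_I,w)$ for $|k|\le K$ and small $w>0$. Since $U^n(\nu_I,w)=U^n(\nu_I,1)$ for $w>0$, every space on the right of (9) contains $U^n(\nu_I,1)$. ∎

The next lemma turns solutions of (5) into solutions of differential equations.

**Lemma 10.** Consider finitely many nondecreasing families $(Z_k)_{|k|\le K}$, extended by $Z_k=Z_K$ for $k>K$. There exist an integer $m\ge K$ and reals $\chi_0=1,\chi_1,\dots,\chi_m$ with the following property. For each family and each $v\in\mathcal U[(Z_k)_k]$, there are $y_k\in\ker H$ and $z_k\in Z_k$ ($-K\le k\le m$), linear in $v$, such that
$$y_{k+1}=Fy_k+Gz_k+\chi_kv\qquad\text{for all }k\in\mathbb Z.\tag{10}$$
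Terms outside the indicated ranges are zero.

**Proof.** For a subspace $Z$, let $P_0=\ker H$ and $P_{i+1}=\{y\in\ker H:Fy\in P_i+GZ\}$. This sequence decreases, so it is stationary from $i=D$ on. Call its limit $P(Z)$. There is a linear map $\Phi:P(Z)\to Z$ such that $F+G\Phi$ preserves $P(Z)$. Any point from which $y_{k+1}=Fy_k+Gz_k$ can be run for $D$ steps in $\ker H$, with inputs in $Z$, belongs to $P(Z)$.

Take a solution of (5). The family $(Z_k)$ increases strictly at most $\dim\mathcal Z$ times. It is therefore constant on some block of $D$ consecutive indices in $[-K,-1]$, and on some such block in $[1,K]$. Let $k_0$ and $k_1$ be the first indices of these blocks.

We have $y_{k_0}\in P(Z_{k_0})$. For $k\ge k_0$, subtract the feedback solution issued from $y_{k_0}$, whose inputs lie in $Z_{k_0}\subset Z_k$. For $k<k_0$, replace all terms by zero. The new solution has $y_{k_1}\in P(Z_{k_1})$, and we continue it from $k_1$ on with the feedback $\Phi$ associated with $Z_{k_1}$. The recursion (5) now holds for all $k\in\mathbb Z$.

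Multiply the generating series $\sum(y_k,z_k)\tau^k$ by
$$\chi(\tau)=\det\big(\mathrm{Id}-\tau(F+G\Phi)|_{P(Z_{k_1})}\big).$$
By the Cayley–Hamilton theorem, the product is a Laurent polynomial. Its coefficients satisfy (10), with $\chi(\tau)=\sum\chi_k\tau^k$. The constraints $z_k\in Z_k$ persist because the family is nondecreasing.

The same is true for any polynomial multiple of $\chi$, so the product over the given families serves for all of them. Linearity is obtained by doing the construction on a basis. ∎

For a smooth scalar function $g$, set
$$y[g]=\sum_ky_k\,g^{(m-k)},\qquad z[g]=\sum_kz_k\,g^{(m-k)}.$$
By (10),
$$\frac{d}{dt}y[g]=Fy[g]+Gz[g]+v\sum_k\chi_kg^{(m-k)},\qquad Hy[g]=0.\tag{11}$$
Let $f$ solve $\sum_k\chi_kf^{(m-k)}=0$ with $f^{(i)}(0)=1_{i=m-1}$ for $i<m$. On bounded subsets of $(0,\infty)$ we have $|f^{(m-k)}(t)|\le Ct^{k-1}$ for $-K\le k\le m$. The pair $(y[f],z[f])$ solves (2). Moreover,
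$$Z_k=\{0\}\text{ for all }k\le0\quad\Longrightarrow\quad y[f](0)=v,\tag{12}$$
because (10) then forces $y_k=0$ for $k\le0$ and $y_1=v$.

**Proof of Criterion 6.** We have $\mu_k(\nu_I,1)=d_I+1-pk$. We claim that
$$Z^n(d_I+1-pk)=\{z:\ z_e=0\text{ if }pk\le d_I(e^-)+1,\ \ \Sigma_az\in W_{Ia}^{n-1}\text{ for all }a\in\mathcal A\}.\tag{13}$$
The first condition is that of (6), and it implies $\Sigma_az\in\mathcal Y_{Ia}$. Let $\delta$ be the value of $a\,d_I$ on $Ia$. If $Ia=\emptyset$ or $\delta+1-pk\ge0$, the first condition forces $\Sigma_az=0$. Otherwise Lemma 9(4) identifies the second conditions of (6) and (13); for $n=1$ both are automatic. This proves the claim.

The spaces (13) vanish for $k\le0$. For $v\in W^n_I$, the pair $(y[f],z[f])$ is therefore a smooth solution starting from $v$ and satisfying (7). It depends linearly on $v$. Conversely, given a solution satisfying (7), we solve (5) with $v=y(0)$ by taking $(y_k,z_k)=(y,z)^{(k-1)}(0)$ for $k\ge1$, and zero for $k\le0$. ∎

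### 4.2 Reduction to Flows (Proof of Proposition 2)

In this subsection $\pi=\pi_{\rm in}$. Let $\omega_t$ be the history observed up to time $t$, and let $\sigma_t=t-|\omega_t|$. Processes predictable for the observed filtration are Borel functions of $(\omega_{t-},\sigma_{t-})$; see [3]. The matrix $e^{tL}$ gives the transition probabilities without a signal. The Markov property therefore yields
$$\mathbb P(\omega_t\in d\omega,\ \Gamma_t=\gamma)=\pi_\gamma^\omega(t-|\omega|)\,d\omega .\tag{14}$$

For $(\mathcal F_t)$-predictable $\phi$ and $g_e$, consider
$$dX=(A_\Gamma X+\phi)\,dt+\sum_e\big((J_e-\mathrm{Id})X_-+g_e\big)d\mathsf N^e,\qquad X_0=x_{\Gamma_0}.\tag{15}$$
The chain rule for $|X|^p$, Young's inequality, localization and Gronwall's lemma give
$$\sup_{t\le T}\mathbb E|X_t|^p\le C\Big(|x|^p+\mathbb E\int_0^T\Big(|\phi|^p+\sum_e1_{\Gamma=e^-}|g_e|^p\Big)dt\Big).\tag{16}$$

By the Hahn–Banach theorem, $x$ is approximately null-controllable if and only if its uncontrolled final state is annihilated by every $\xi\in L^q(\mathcal F_T;\mathbb R^N)$ that annihilates the states reachable from $0$. It therefore suffices to show that $v\in\mathcal Y_{I_0}$ starts a flow of finite cost if and only if some $\xi\in L^q$ satisfies
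$$\mathbb E\langle X_T,\xi\rangle=\langle x,v\rangle\quad\text{for all }x\text{ and all admissible }u\text{ in (1)}.\tag{17}$$

*Step 1: from $\xi$ to a flow.* Let $\xi\in L^q$ be arbitrary. In (15), take inputs of the form $\phi^{\omega_{t-}}_{\Gamma_{t-}}(\sigma_{t-})$ and $g_e^{\omega_{t-}}(\sigma_{t-})$. By (14), (16) and the duality of weighted $L^p$ spaces,
$$\mathbb E\langle X_T,\xi\rangle=\langle x,v\rangle+\int_{\Delta_T}\big(\langle\phi,y\rangle+\langle g,z\rangle\big)dt\,d\omega\tag{18}$$
for a unique $v\in\mathcal Y_{I_0}$ and unique integrable $y,z$. Moreover, (4) is finite.

Let $\Psi^\omega(t)=b(\omega)(T-|\omega|-t)^i$, where $i\ge1$ and $b$ is bounded, Borel and $\mathcal Y$-valued. The process $X_t=\Psi_{\Gamma_t}^{\omega_t}(\sigma_t)$ vanishes at $T$. It solves (15) with $\phi_\gamma=\dot\Psi_\gamma-A_\gamma\Psi_\gamma$ and
$$g^\omega_e(t)=\begin{cases}\Psi^\omega_{e^+}(t)-J_e\Psi^\omega_{e^-}(t),&e\in\mathcal E_0,\\ \Psi_{e^+}^{\omega\oplus(t,a)}(0)-J_e\Psi^\omega_{e^-}(t),&e\in\mathcal E_a,\ a\in\mathcal A.\end{cases}$$
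So (18) becomes
$$0=\langle\Psi^\emptyset(0),v\rangle+\int_{\Delta_T}\Big(\langle\dot\Psi,y\rangle+\langle\Psi,Fy+Gz\rangle+\sum_{a\in\mathcal A}\langle\Psi^{\omega\oplus(t,a)}(0),\Sigma_az^\omega(t)\rangle\Big)dt\,d\omega .$$
Since $b$ and $i$ are arbitrary, we obtain $\dot y=Fy+Gz$ and (3), for a suitable version of $y$. Taking $\phi_\gamma=B_\gamma u$ and $g=0$ in (18) shows that (17) holds exactly when $Hy=0$.

*Step 2: from a flow to $\xi$.* Let $(y,z)$ be a flow of finite cost from $v$. Let $\zeta^e_t$ be the value of $z_e/(\lambda_e\pi_{e^-})$ at $(\omega_{t-},\sigma_{t-})$, with $0/0=0$. Solve forward in time
$$dY=-\Big(A_\Gamma^*Y+\sum_{e^-=\Gamma}\lambda_e(J_e^*\zeta^e-Y)\Big)dt+\sum_e(\zeta^e-Y_-)\,d\mathsf N^e,\qquad Y_0=v_{\Gamma_0}/\pi_{\Gamma_0}.$$
This equation is of type (15). Since (4) is finite, the estimate (16) with exponent $q$ gives $\sup_t\mathbb E|Y_t|^q<\infty$. The product rule yields
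$$\mathbb E\langle X_T,Y_T\rangle=\langle x,v\rangle+\mathbb E\int_0^T\Big(\langle\phi,Y\rangle+\sum_{e^-=\Gamma}\lambda_e\langle g_e,\zeta^e\rangle\Big)dt ,$$
all compensators being integrable by Hölder's inequality.

Hence the triple attached to $\xi=Y_T$ by (18) has the form $(v,y',z)$. By Step 1, $y'$ solves the same initial value problems as $y$. So $y'=y$, $Hy'=0$, and (17) holds. ∎

### 4.3 A Uniform Estimate of the Cost

Fix $S>0$. An *$n$-flow* is defined like a flow, but on the set of $(\omega,t)$ such that $\omega$ has fewer than $n$ signals and all waiting times, including $t$, are less than $S$. Let $\mathcal C_n(\pi,v)$ be the infimum of the costs of the $n$-flows from $v$, with $\mathcal C_0=0$. Put
$$c_n(\pi,z)=\sum_e|z_e|^q\pi_{e^-}^{1-q}+\sum_{a\in\mathcal A}\mathcal C_{n-1}(\pi\Lambda_a,\Sigma_az).$$

An $n$-flow consists of a solution $(y,z)$ of (2) on $[0,S)$ and, for almost every $(t,a)$, an $(n-1)$-flow from $\Sigma_az(t)$. By Fubini's theorem its cost has the form
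$$\int_0^S\kappa(t)\,dt,\qquad\text{where }\kappa(t)\ge c_n(\pi e^{tL},z(t))\ \text{ a.e.}\tag{19}$$

Costs are nonincreasing in $\pi$ and homogeneous of degree $1-q$ in $\pi$. Since $(1-pk)(q-1)=q-1-qk$, this gives
$$c_n(2^{-\mu_k(\nu,w)},z)=2^{w(q-1-qk)}\,c_n(2^{-\nu^w},z).\tag{20}$$
Adding a multiple of the identity makes $L$ nonnegative. The exponential series then shows that $(e^{tL})_{\beta\gamma}\asymp t^{d(\beta,\gamma)}$ on $(0,2S]$, this entry being zero if $d(\beta,\gamma)=\infty$. Consequently, componentwise and uniformly in $\nu$ and $w\ge0$,
$$2^{-\nu}\Lambda_a\asymp2^{-a\nu},\qquad 2^{-\nu}e^{tL}\asymp2^{-\nu^w}\quad\text{for }2^{-w-1}S\le t\le2^{1-w}S.\tag{21}$$
The upper bound on $2^{-\nu}e^{tL}$ also holds for all smaller $t$.

Let $\|\nu\|$ be the largest absolute value of a finite entry of $\nu$, or zero if there is none.

**Proposition 11.** For each $n\ge0$ there is a constant $C$, independent of $\nu$ and $v$, such that
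$$\operatorname{dist}(v,V^n(\nu))^q\le C\,\mathcal C_n(2^{-\nu},v)\qquad\text{for all }v\in\mathcal Y,\tag{22}$$
$$\mathcal C_n(2^{-\nu},v)\le C(1+\|\nu\|)^n|v|^q\qquad\text{for all }v\in V^n(\nu).\tag{23}$$
Moreover, if $n\ge1$ and $\pi$ has support $I$, then $\mathcal C_n(\pi,v)<\infty$ if and only if $v\in U^n(\nu_I,1)$.

**Proof.** We repeatedly use an elementary fact: on a finite-dimensional space, a seminorm that vanishes on the kernel of another is bounded by a multiple of it. By Lemma 9(2), only finitely many pairs of seminorms will occur, so the constants are uniform.

The case $n=0$ is trivial. Assume (22) and (23) for $n-1$. With (21) and the definition of $Z^n$, they give, for every order $\mu$,
$$\operatorname{dist}(z,Z^n(\mu))^q\le C\,c_n(2^{-\mu},z)\qquad(z\in\mathcal Z),\tag{24}$$
$$c_n(2^{-\mu},z)\le C(1+\|\mu\|)^{n-1}|z|^q\qquad(z\in Z^n(\mu)).\tag{25}$$
Let $I$ be the set where $\nu$ is finite, so that $0\cdot\nu=\nu_I$.

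*Step 1: the lower bound.* Take an $n$-flow from $v$ of finite cost for $2^{-\nu}$, with $y,z,\kappa$ as in (19). Fix $\psi\in C^\infty([0,1])$ equal to $(-t)^K/K!$ near $0$ and to $0$ near $1$. For $w\ge0$, let $h=2^{-w}S$. For $-K\le k\le K+1$, set
$$\psi_k(t)=(-1)^{K+k}h^{-k}\psi^{(K+k)}(t/h),\qquad (y_k,z_k)=\int_0^h\psi_k(t)\,(y(t),z(t))\,dt .$$
We have $\psi_{k+1}=-\psi_k'$ and $\psi_k(0)=1_{k=0}$. Integration by parts shows that $(y_k,z_k)$ satisfies (5), with $y_k\in\ker H$.

Let $Z_k=Z^n(\mu_k(\nu,w))$. By (24), (20), (21) and (19), for almost every $t<h$,
$$h^{q-1-qk}\operatorname{dist}(z(t),Z_k)^q\le C\,c_n(2^{-\nu^w},z(t))\le C\kappa(t).$$
Since $|\psi_k|\le Ch^{-k}$, Hölder's inequality gives $\operatorname{dist}(z_k,Z_k)^q\le C\int_0^h\kappa$.

On the space of solutions of (5) with $y_k\in\ker H$ and unconstrained $v$ and $z_k$, the seminorm $\operatorname{dist}(v,U^n(\nu,w))$ vanishes wherever $\sum_{|k|\le K}\operatorname{dist}(z_k,Z_k)$ does. Hence
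$$\operatorname{dist}(v,U^n(\nu,w))^q\le C\int_0^{2^{-w}S}\kappa(t)\,dt .\tag{26}$$

The flow also has finite cost for the weight $2^{-\nu_I}$. Apply (26) with $\nu_I$ in place of $\nu$ and let $w\to\infty$. Since $U^n(\nu_I,w)=U^n(\nu_I,1)$, we obtain
$$v\in U^n(\nu_I,1).\tag{27}$$
The intersection (9) involves finitely many distinct spaces. So (26) and (27) imply (22).

*Step 2: one solution for each time scale.* Let $v\in V^n(\nu)$. Apply Lemma 10 to all nondecreasing families of values of $Z^n$. This fixes $m$, $\chi$ and $f$ independently of $\nu$. By Lemma 9(3), there is $\varepsilon>0$ such that
$$Z^n(\mu_k(\nu_I,1))\subset Z^n(\mu_k(\nu_I,1)+\varepsilon)\qquad\text{for all }I\subset E\text{ and }-K\le k\le m.$$

Let $j_0=2\|\nu\|/\varepsilon$. For each integer $j\ge0$, let $(y_{j,k},z_{j,k})_k$ be given by Lemma 10. If $j\le j_0$ we apply it to $v\in U^n(\nu,j)$, and if $j>j_0$ to $v\in U^n(\nu_I,1)$. The sequence is the same for all $j>j_0$, and $|z_{j,k}|\le C|v|$ in all cases.

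For $j\le j_0$, we have $z_{j,k}\in Z^n(\mu_k(\nu,j))$, and (25) gives
$$c_n(2^{-\mu_k(\nu,j)},z_{j,k})\le C(1+\|\nu\|)^{n-1}|v|^q .$$

For $j>j_0$, we have $\mu_k(\nu,j)+j\varepsilon/2\le j\,(\mu_k(\nu_I,1)+\varepsilon)$. By Lemma 9(1), $z_{j,k}\in Z^n(\mu_k(\nu,j)+j\varepsilon/2)$. Homogeneity of $c_n$ and (25) give
$$c_n(2^{-\mu_k(\nu,j)},z_{j,k})\le C\,2^{-j\varepsilon(q-1)/2}(1+j)^{n-1}|v|^q .$$
Summing the two estimates, we obtain
$$\sum_{j,k}c_n(2^{-\mu_k(\nu,j)},z_{j,k})\le C(1+\|\nu\|)^n|v|^q.\tag{28}$$

*Step 3: gluing the scales.* Take a smooth partition of unity $(\varphi_j)_{j\ge0}$ on $(0,S]$, with $\varphi_j$ supported in $[2^{-j-1}S,2^{1-j}S]$ and $|\varphi_j^{(i)}|\le C_i2^{ij}$. Set
$$f_{j,k}=(f\varphi_j)^{(m-k)},\qquad (y(t),z(t))=\sum_{j,k}f_{j,k}(t)\,(y_{j,k},z_{j,k}).$$
The sum is locally finite on $(0,S]$. By (11) and the identity $\sum_jf\varphi_j=f$, this pair solves (2). Near $0$ only indices $j>j_0$ contribute, so there it equals the pair $(y[f],z[f])$ built on their common sequence. For $k\le0$ the order $\mu_k(\nu_I,1)$ is positive, so $Z^n(\mu_k(\nu_I,1))=\{0\}$. Hence the pair is smooth up to $0$, and $y(0)=v$ by (12).

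For each $(j,k,a)$, choose an $(n-1)$-flow from $\Sigma_az_{j,k}$ whose cost for $2^{-\nu^j}\Lambda_a$ is as close to the infimum as we wish. After the history $(t,a)$, use the linear combination of these flows with coefficients $f_{j,k}(t)$. This defines a Borel $n$-flow from $v$.

At each $t$ a bounded number of coefficients are nonzero, and the $q$-th root of the cost is subadditive. Also $|f_{j,k}|\le C2^{-j(k-1)}$, so $\int|f_{j,k}|^q\le C2^{j(q-1-qk)}$. By (21) and (20),
$$\mathcal C_n(2^{-\nu},v)\le C\sum_{j,k}2^{j(q-1-qk)}c_n(2^{-\nu^j},z_{j,k})=C\sum_{j,k}c_n(2^{-\mu_k(\nu,j)},z_{j,k}).$$
Together with (28), this proves (23).

Finally, finiteness of the cost depends only on the support of the weight. The last assertion of the proposition thus follows from (27) in one direction. In the other, it follows from Lemma 9(4) and (23) with $\nu=\nu_I-1$. ∎

### 4.4 The Criterion (Proof of Theorem 4 and Corollary 5)

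A flow of finite cost from $v\in\mathcal Y_{I_0}$ restricts to an $n$-flow with $S=T/n$. By Proposition 11, $v\in W^n_{I_0}$ for every $n\ge1$. Proposition 2 now gives sufficiency, without any assumption.

For necessity, we must construct a flow of finite cost from each $v\in W^n_{I_0}$, with $n$ as in the theorem.

*Case (a).* Proposition 11 with $S=T$ provides an $(M+1)$-flow of finite cost. If $\omega$ has $M$ signals and $e$ is signalled, then $\pi_{e^-}^\omega=0$ by (a), and hence $z_e^\omega=0$ a.e. Extending by zero to longer histories and restricting to $\Delta_T$ gives the required flow.

*Case (b).* By Criterion 6, the family $(W^n_I)_{I\in\mathcal I}$ is obtained from $(W_I^{n-1})_{I\in\mathcal I}$ by a rule independent of $n$. It is nonincreasing in $n$, so it is stationary from $n=D2^{|E|}$ on. Denote the limit by $(W_I)$.

For $v\in W_I$, the proof of Criterion 6 gives a solution of (2), linear in $v$, which satisfies (7) with $\Sigma_az(t)\in W_{Ia}$. For an integer $d\ge0$ and $k=\lfloor(d+1)/p\rfloor+1$, we have
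$$q(k-1)-d(q-1)+1=(q-1)(pk-d-1)>0 .$$
So there is $\alpha>0$ such that, whenever $d_I(e^-)<\infty$,
$$|z_e(t)|^q\,t^{-d_I(e^-)(q-1)}\le C|v|^qt^{\alpha-1}\qquad(0<t\le T).\tag{29}$$

Restart these solutions after each signal according to (3). This defines a flow with $y^\omega(0)\in W_{I_\omega}$, where $I_\omega$ is the support of $\pi^\omega(0)$. Put
$$\varrho(\omega)=\min_{\gamma\in I_\omega}\pi_\gamma^\omega(0),\qquad \vartheta(\omega)=|y^\omega(0)|^q\varrho(\omega)^{1-q},$$
with $\vartheta(\omega)=0$ if $I_\omega=\emptyset$.

We have $\pi^\omega_\gamma(t)\ge c\,\varrho(\omega)t^{d_{I_\omega}(\gamma)}$ when the exponent is finite. By (29), the integrand of (4) is at most $C\vartheta(\omega)t^{\alpha-1}$.

If $I_\omega a\ne\emptyset$, let $\delta$ be the value of $a\,d_{I_\omega}$ on this set. Balance gives $\varrho(\omega\oplus(t,a))\ge c\,\varrho(\omega)t^\delta$, while $d_{I_\omega}(e^-)\ge\delta$ for all $e\in\mathcal E_a$. By (29) again,
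$$\vartheta(\omega\oplus(t,a))\le C\vartheta(\omega)t^{\alpha-1}.$$
By Dirichlet's integral and Stirling's formula, the total cost is at most
$$\vartheta(\emptyset)\sum_{l\ge1}C^l\int_{t_1+\dots+t_l<T}\prod_it_i^{\alpha-1}dt\ \le\ \vartheta(\emptyset)\sum_{l\ge1}\frac{C_1^{\,l}}{(l!)^{\alpha}}<\infty .$$
This proves Theorem 4. ∎

**Proof of Corollary 5.** The iteration (6) involves neither $T$, nor the rates, nor $\pi_{\rm in}$, which gives 1. For rational data, the lists of subspaces and the formulas in the proof of Lemma 9(2) are computable, which gives 2.

The set of exponents $p$ for which the system is approximately null-controllable is downward closed, by Hölder's inequality. It is closed in $(1,\infty)$ by Lemma 9(3), and semialgebraic over $\mathbb Q$ by Lemma 9(2). This gives 3. ∎

### 4.5 Undecidability (Proof of Theorem 8)

It is undecidable whether a deterministic two-counter machine, started with zero counters, halts [13]. Take such a machine whose initial state is not halting. We construct a system which is approximately null-controllable if and only if the machine halts.

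**Linear forms.** Let $\mathcal A$ be the set of moves of the machine, that is, the edges of its control graph. Each move $\iota$ is an increment, a decrement or a successful zero test. It changes the counters by $(\delta^1(\iota),\delta^2(\iota))\in\{-1,0,1\}^2$.

Let $\mathcal L$ consist of the words $\iota_1^4\cdots\iota_n^4$, each letter being repeated four times, such that $\iota_1\cdots\iota_n$ leads from the initial state to the halting state when the counter values are ignored. This language is regular and prefix-free.

To such a word attach the following linear forms in $s=(s_j^0,s_j^1,s_j^2)_{1\le j\le n}$, where $s_0^1=s_0^2=0$:

- $s_j^0-s_{j-1}^0$, for $j\ge2$;
- $s_j^i-s_{j-1}^i-\delta^i(\iota_j)s_j^0$, for $i=1,2$ and all $j$;
- $s_j^i$, whenever $\iota_j$ is a zero test of counter $i$.

Let $\eta(s)$ be the maximum of their absolute values, and let $\ell_j^i=\sum_{j'\le j}\delta^i(\iota_{j'})$. If the word is the true computation of the machine, then $\eta$ vanishes at the nonzero point $s^*=(1,\ell_j^1,\ell_j^2)_j\in\mathbb R_+^{3n}$.

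Otherwise some $\ell_j^i$ is negative, or is nonzero at a zero test. For all $j$ and $i=1,2$, we have $|s_j^0-s_1^0|\le(j-1)\eta$ and $|s_j^i-\ell_j^is_1^0|\le n^2\eta$. On $\mathbb R_+^{3n}$ the violation forces $s_1^0\le2n^2\eta$, and hence
$$\max_{i,j}s_j^i\le3n^3\,\eta(s).\tag{30}$$

**The mode process.** Construct a nondeterministic finite automaton over $\mathcal A$, with one initial state, nonnegative integer weights on its transitions and no acceptance condition, such that:

- every word with no prefix in $\mathcal L$ has a run with all weights zero;
- the weight sequences of the runs on a word of $\mathcal L$ are exactly the sequences $(13+c_j^0,\,13+c_j^1,\,13+c_j^2,\,0)_j$, where $c$ is the coefficient vector of one of the above forms or of its opposite;
- these last runs end in a state having a loop of weight zero for every letter.

One branch of the automaton is deterministic, has zero weights, and stops on the letter that would complete a word of $\mathcal L$. The other checks membership in $\mathcal L$ while guessing one form and one sign. Finite memory suffices, because each form has coefficients in $\{-1,0,1\}$ and involves at most two consecutive blocks.

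Replace each transition of weight $d$ and letter $a$ by a path of $d$ silent edges through new modes, followed by an edge of $\mathcal E_a$. All rates equal one.

Let $\Pi(\omega)=\sum_\gamma\pi_\gamma^\omega(0)$. Then $\sum_\gamma\pi_\gamma^\omega(t)\asymp\Pi(\omega)$, uniformly in $\omega$ and $t\le1$. If $\omega$ has $l$ signals and $|\omega|<1$, then $\Pi(\omega)$ equals $\max\prod_it_i^{d_i}$ up to a factor $C^{\pm l}$. The maximum is over the weight sequences $(d_i)$ of the runs on the word of $\omega$. In particular, $\Pi>0$.

Consider
$$\mathcal Q=\int_{|\omega|<1}\frac{\prod_it_i^{12}}{\Pi(\omega)}\,d\omega .$$
For a word of $\mathcal L$ with $n$ blocks, write the waiting times of block $j$ as $(e^{-s_j^0},e^{-s_j^1},e^{-s_j^2},r_j)$. Up to a factor $C^{\pm n}$, the integrand becomes
$$e^{-\eta(s)}\,ds\,\prod_jr_j^{12}\,dr_j .\tag{31}$$

**The linear system.** Let $b_0,\dots,b_6$ be the standard basis of $\mathbb R^7$. Define $\Theta b_i=(i+1)b_{i+1}$ for $i<6$, $\Theta b_6=0$, and $R\theta=\langle\theta,b_6\rangle b_0$. Then $Re^{t\Theta}b_0=t^6b_0$.

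The state is $X=(x^0,(x^a)_{a\in\mathcal A})$, with all components in $\mathbb R^7$. Between jumps,
$$\dot x^0=-\Theta^*x^0-R^*\sum_ax^a,\qquad\dot x^a=u^a .$$
Silent edges leave $X$ unchanged, and edges of $\mathcal E_a$ send $X$ to $(x^a,0)$. Thus $X$ is a function of the observed history and of time.

**If the machine halts.** Suppose that there is a flow of finite cost from a nonzero $v\in\mathcal Y_{I_0}$. The constraint $Hy=0$ gives $\sum_\gamma y_\gamma=(\theta,0)$. Summing (2) and (3) over the modes gives
$$\dot\theta^\omega=\Theta\theta^\omega,\qquad\theta^{\omega\oplus(t,a)}(0)=R\theta^\omega(t).\tag{32}$$
Since $\theta^\emptyset(0)\ne0$, the polynomial $\langle e^{t\Theta}\theta^\emptyset(0),b_6\rangle$ is nonzero, of degree at most $6$. So $|\theta^\omega(0)|\ge c\prod_it_i^6$ when $t_1$ is small. By the Cauchy–Schwarz inequality, the cost is at least the integral of $|\theta^\omega(0)|^2/\Pi(\omega)$ over the nonempty histories with $|\omega|<1$.

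Restrict this integral to the word of the halting computation, to small $r_j$, and to
$$s\in\mathbb R_+s^*+[\tau,\tau+1]^{3n},$$
where $\tau$ is large. This set has infinite measure, and $\eta$ is bounded on it. By (31) the cost is infinite, a contradiction. By Proposition 2, the system is approximately null-controllable.

**If the machine does not halt.** The words with no prefix in $\mathcal L$ contribute at most $\sum_lC^l/l!$ to $\mathcal Q$. Now take a word of $\mathcal L$ with $n$ blocks. By (30) and (31), it contributes at most
$$C^n\int_{\mathbb R_+^{3n}}e^{-\max s/(3n^3)}ds\int_{\sum r_j<1}\prod_jr_j^{12}dr=C^n\,(3n)!\,(3n^3)^{3n}\,\frac{(12!)^n}{(13n)!}\le C_1^n\,n^{-n}.$$
Its runs extend with zero weights, so including all its continuations multiplies this bound by at most $C^n\sum_lC^l/l!$. There are at most $|\mathcal A|^n$ such words. Hence $\mathcal Q<\infty$.

Let $\theta^\omega(t)=(\prod_it_i^6)\,e^{t\Theta}b_0$, which solves (32). For a bounded control, let $h^\omega(t)$ be the scalar product of $\theta^\omega(t)$ with the component $x^0$ at $(\omega,t)$. This function is uniformly bounded on $\Delta_1$, and
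$$\dot h^\omega(t)=-\sum_ah^{\omega\oplus(t,a)}(0).$$
The set $\Delta_1$ has finite measure. Integrating over it, the sum over the lengths of the histories telescopes, and we obtain
$$\int_{|\omega|<1}h^\omega(1-|\omega|)\,d\omega=\langle x^0(0),b_0\rangle .$$
By (14) and the Cauchy–Schwarz inequality,
$$\langle x^0(0),b_0\rangle^2\le C\,\mathcal Q\ \mathbb E|X_1|^2 .$$
By (16), this extends from bounded controls to all admissible ones. So the system is not approximately null-controllable. ∎
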